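\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\tu}{\tilde u}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\bf Directional Tests, $F$-tests and the Three Classical Geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
\noindent The directional test is known to reproduce the $F$-test in normal linear regression. We find all the steep exponential families that behave in this way. Take a canonical parameter of dimension $k\ge2$, fix $1\le d<k$, and consider the hypotheses that impose $d$ homogeneous linear constraints on it, assuming that their directional $p$-values are defined. Given the constrained estimate, all these $p$-values are functions of the likelihood ratio if and only if the generating measure is invariant under the motions of spherical, Euclidean or hyperbolic geometry. For $k\ge3$, agreement with the likelihood ratio $p$-value to $o(n^{-1/2})$ already forces this. For $d\ne2$, the $p$-value is a function of the likelihood ratio alone in just three models: the normal with known covariance, which gives a $\chi^2$ test, and the normal linear model and the Wishart family on a Lorentz cone, which give $F$-tests.

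\medskip
\noindent\textbf{Keywords}: characterization; directional tests; exponential family; $F$-test; hyperboloid distribution; von Mises--Fisher distribution
\end{abstract}

\section{Introduction}

\subsection{Models and testing}
\label{sec:models}

Many familiar hypotheses place the canonical parameter of an exponential family in a linear subspace. This is true of a specified ratio of two exponential rates, of linear constraints in a normal regression with unknown variance, of a specified median effective dose in a logistic model, and of a specified axis for the mean of a distribution on the sphere.

We consider models with density
\[
\exp\{\varphi^\T u-\kappa(\varphi)\}
\]
relative to a generating measure $\mu$ on $\RR^k$, $k\ge2$. Throughout, the family is minimal, full and steep, and its canonical parameter space has nonempty interior. The mean values then fill an open convex set $M$ \citep{BN78}. From now on $u$ is the average of $n\ge1$ independent observations; in a regression we take $n=1$ and let $u$ be the sufficient statistic of the whole data set. The maximized log-likelihood is $nR(u)$, where
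\[
R(u)=\sup_\varphi\{\varphi^\T u-\kappa(\varphi)\}.
\]
The function $R$ is analytic on $M$, its gradient is the maximum likelihood estimate $\hat\varphi$, and its Hessian $R''=\kappa''(\hat\varphi)^{-1}$ is positive definite. We write $J(u)=\det R''(u)$.

Our hypotheses have the form $H:A\varphi=0$, where $A$ is a $d\times k$ matrix of rank $d$, $1\le d\le k-1$, with row space $N$. Those with $d=k-1$ specify the ratios of the canonical parameters. If $\tu\in M$ and $\nabla R(\tu)$ is orthogonal to $N$, we call $(\tu+N)\cap M$ a \emph{slice}, with centre $\tu$ and dimension $d$. It consists of the sample points whose constrained maximum likelihood estimate is $\nabla R(\tu)$, and conditioning on it removes the nuisance parameter. On the slice the log-likelihood ratio statistic is
\[
w=2n\{R(u)-R(\tu)\}.
\]

\subsection{Directional testing}
\label{sec:dir}

Directional tests originate with \citet{FM85} and \citet{Sk88}, and were reduced to one-dimensional integration by \citet{DFRS14} and \citet{FRS16}. They condition on the slice and also on the direction of $u-\tu$. For our hypotheses the $p$-value is
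\begin{equation}\label{pval}
p=\frac{\int_1^{t_{\max}}t^{d-1}h\{\tu+t(u-\tu)\}\,dt}{\int_0^{t_{\max}}t^{d-1}h\{\tu+t(u-\tu)\}\,dt},
\qquad h=e^{-nR}J^{1/2},
\end{equation}
where the ray leaves $M$ at $t_{\max}\le\infty$, and $h$ is proportional to the saddlepoint density on the slice. Whenever we speak of $p$ we assume that these integrals converge. If they do for one $n$, they do for all larger $n$.

\citet{MRST18} evaluated (\ref{pval}) in four examples. For linear regression and for a multivariate normal mean they recovered the usual $F$ and $T^2$ tests, so that $p$ is a function of $w$. For two exponential rates or two normal variances they obtained $F$ tail areas, but with a separate rescaling of each tail. \citet{HDS24} added the two-sample $T^2$ test, and \citet{HDS22} and \citet{DRS25} proved that $p$ is exactly uniform in further normal problems. Each of these results starts from a given model. We ask instead what a model must be like if conditioning on the direction is to give back the likelihood ratio test.

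The nearest characterizations that we know of concern one-parameter families. The normal, gamma and inverse Gaussian families are singled out by exactness of the renormalized saddlepoint approximation \citep{Da80,BJ85}, and by coincidence of the likelihood ratio and uniformly most powerful unbiased tests \citep{BBL02}. \citet{BH26} study coincidences among other two-sided $p$-values, and mention multivariate families as a setting where similar questions arise.

We show that, under the assumptions above, $p$ is a function of $w$ on every slice of a given dimension exactly when $\mu$ has one of three symmetries, those of the spaces of constant curvature. For $d\neq2$ we also determine when this function is the same on all slices, as it is for an $F$-test. The symmetric models are classical \citep{BBJJ82,Ca91}; what is new is that there are no others. We begin with the examples in \S\ref{sec:sym}, and state the converse results in \S\ref{sec:conv}. Their proofs are in the Supporting Information.

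\section{Inference in symmetric models}
\label{sec:sym}

\subsection{Three types of symmetry}
\label{sec:types}

Write $u=(u_1,u_2)$ with $u_1\in\RR^{k-1}$ and $u_2\in\RR$. Each of the following polynomials $Q$ is preserved by a connected group $G$ of affine maps with unit determinant.
\begin{center}
\begin{tabular}{lll}
type & $Q(u)$ & $G$\\ \hline
spherical & $u_2^2+\|u_1\|^2$ & the rotations $SO(k)$\\
Euclidean & $u_2-\|u_1\|^2$ & $u\mapsto(Ou_1+b,\ u_2+2b^\T Ou_1+\|b\|^2)$\\
hyperbolic & $u_2^2-\|u_1\|^2$ & the Lorentz group $SO^+(k-1,1)$
\end{tabular}
\end{center}
In the second row $O\in SO(k-1)$ and $b\in\RR^{k-1}$. We say that the family has one of these types if, after an affine change of $u$, the measure $\mu$ is invariant under the corresponding $G$. Such a change acts linearly on $\varphi$, and leaves $p$, $w$ and the class of hypotheses unaltered.

In a family of any of the three types, $R$ and $h$ are functions of $Q$, and $Q(u)-Q(\tu)$ is a definite quadratic form in $u-\tu$ on each slice; see \S S.1. Let $\tilde q=Q(\tu)$, and let $q_1$ be the limit of $Q$ at the edge of the slice. Using $q=Q$ as the variable of integration in (\ref{pval}) gives
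\begin{equation}\label{pq}
p=\int_{Q(u)}^{q_1}|q-\tilde q|^{d/2-1}h(q)\,dq\bigg/\int_{\tilde q}^{q_1}|q-\tilde q|^{d/2-1}h(q)\,dq .
\end{equation}
The direction has disappeared, and on each slice $p$ is a decreasing function of $w$.

\subsection{Normal and Wishart models}
\label{sec:three}

There is a particularly simple model of each type. Up to additive constants, and with $\gamma>0$, they are
\begin{align}
\kappa&=\tfrac12\|\varphi\|^2, & R&=\tfrac12\|u\|^2,\label{mG}\\
\kappa&=-\|\varphi_1\|^2/(4\varphi_2)-\gamma\log(-\varphi_2), & R&=-\gamma\log(u_2-\|u_1\|^2),\label{mE}\\
\kappa&=-\gamma\log(\varphi_2^2-\|\varphi_1\|^2), & R&=-\gamma\log(u_2^2-\|u_1\|^2),\label{mL}
\end{align}
where $\varphi_2<0$ in (\ref{mE}) and $\varphi_2<-\|\varphi_1\|$ in (\ref{mL}). Model (\ref{mG}) is the normal with known covariance, and there $p=\pr(\chi^2_d\ge w)$. In the other two, $J$ is proportional to $Q^{-k-1}$ and $Q^{-k}$ respectively. Thus $h\propto Q^{\nu/2-1}$, with $\nu=2n\gamma-k+1$ in (\ref{mE}) and $\nu=2n\gamma-k+2$ in (\ref{mL}). The integrals converge when $\nu>0$, and (\ref{pq}) is then a beta probability:
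\begin{equation}\label{Ftest}
p=\pr\left[F_{d,\nu}\ge\frac{\{Q(\tu)-Q(u)\}/d}{Q(u)/\nu}\right],\qquad w=2n\gamma\log\frac{Q(\tu)}{Q(u)} .
\end{equation}
The test is exact, because $\int_M e^{n\varphi^\T u}Q^{\nu/2-1}du\propto e^{n\kappa(\varphi)}$.

Model (\ref{mE}) is the normal linear model, with residual degrees of freedom that need not be an integer. For $y\sim N_m(X\beta,\sigma^2I)$, take $u_1=(X^\T X)^{-1/2}X^\T y$, $u_2=y^\T y$ and $\gamma=m/2$. Then $Q$ is the residual sum of squares, and (\ref{Ftest}) is the result of \citet[\S3.1]{MRST18}.

Model (\ref{mL}) is the Wishart family on the Lorentz cone \citep{Je88}. With $k=3$ and $\gamma=1/2$ it describes the covariance matrix of a centred bivariate normal sample, and $Q$ is the determinant. With $k=2$ and $\gamma=1$ it describes two exponential samples of the same size, with means $u_2\pm u_1$.

\subsection{The sphere and the hyperboloid}
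\label{sec:hyp}

The uniform measure on the unit sphere generates the von Mises--Fisher family. Here $\tu$ is the projection of $u$ on the subspace $A\varphi=0$. By (\ref{pq}) the directional test rejects when the resultant length $\|u\|$ is large given this projection, which is the ordering used in the conditional test of \citet{WW56}.

The invariant measure on the sheet $u_2=(1+\|u_1\|^2)^{1/2}$ generates the hyperboloid family. Take $k=3$ and $n\ge2$, and put $\tau=(\varphi_2^2-\|\varphi_1\|^2)^{1/2}$ and $r=Q^{1/2}$. Up to constants, $\kappa=-\tau-\log\tau$, $R=-\log(r-1)$ and $J=r^{-2}(r-1)^{-4}$. Hence $h\,dq\propto(r-1)^{n-2}dr$, and for $d=2$
\begin{equation}\label{jensen}
p=\left(\frac{r-1}{\tilde q^{1/2}-1}\right)^{n-1}=\exp\left(-\frac{n-1}{2n}\,w\right).
\end{equation}
This is the tail area of the $F_{2,2n-2}$ statistic $(n-1)(\tilde q^{1/2}-r)/(r-1)$; the exact distribution theory for this family is due to \citet{Je81}.

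\section{Characterization of the symmetric models}
\label{sec:conv}

\subsection{Agreement with the likelihood ratio test}

In a general family the direction enters $p$ at order $n^{-1/2}$. Fix a slice and a nonzero $x\in N$, and let $v$ be the positive multiple of $x$ with $R''[v,v]=1$. Here and in the next display, derivatives are evaluated at $\tu$. At $u=\tu+n^{-1/2}x$, the calculation in \S S.2 gives
\begin{gather}
p=\pr(\chi_d^2\ge w)+n^{-1/2}\,\delta(v)\,\mathrm{cov}\{\chi_d,\,I(\chi_d^2\ge w)\}+O(n^{-1}),\label{expand}\\
\delta(v)=\tfrac12\,\partial_v\log J-\tfrac16(d+1)R'''[v,v,v].\notag
\end{gather}
For $k\ge3$ this one coefficient decides the whole question.

\begin{theorem}\label{thm1}
For a family as in \S\ref{sec:models}, fix $d$ with $1\le d\le k-1$, and fix an $n$ for which (\ref{pval}) is defined. The following are equivalent.
\begin{enumerate}
\item[(a)] On each slice of dimension $d$, the directional $p$-value is a function of $w$.
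\item[(b)] The family is of spherical, Euclidean or hyperbolic type.
\end{enumerate}
If $k\ge3$, they are also equivalent to:
\begin{enumerate}
\item[(c)] For each slice of dimension $d$ and each nonzero $x\in N$, we have $p=\pr(\chi^2_d\ge w)+o(n^{-1/2})$ at $u=\tu+n^{-1/2}x$, as $n\to\infty$.
\end{enumerate}
\end{theorem}

In particular, property (a) for one $d$ and one $n$ implies it for every $d$ and $n$ at which $p$ is defined. No group is assumed in (a) or (c), and the proof has to produce one. We first show that the contours of $R$ are quadrics. The factor $J^{1/2}$ in (\ref{pval}) then imposes a polynomial identity on the way these quadrics vary. Examining the identity at their complex points at infinity leaves two possibilities. Either the quadrics are contours of a single polynomial $Q$, which gives (b), or they are concentric and change shape, as confocal ellipsoids do. The second possibility does solve the identity, and is excluded only because $e^\kappa$ is a Laplace transform.

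The theorem takes a concrete form when one observation has dimension $k-1$, as for a two-parameter family on the line.

\begin{corollary}\label{cor1}
In Theorem \ref{thm1}, suppose that the support of $\mu$ is a connected smooth hypersurface without boundary. Then (a) holds if and only if, after an affine change of $u$, $\mu$ is an invariant measure on a sphere, on the paraboloid $u_2=\|u_1\|^2$, or on one sheet of a two-sheeted hyperboloid. The corresponding models are the von Mises--Fisher, the $N_{k-1}(\xi,\sigma^2I)$ and the hyperboloid families.
\end{corollary}

\citet{MRST18} attribute their regression result to the independence of magnitude and direction under normality. The next statement is a converse to that remark, and involves no saddlepoint approximation.

\begin{corollary}\label{cor2}
For a family as in \S\ref{sec:models} with $k\ge3$, suppose that $u$ has Lebesgue density $\exp\{n\varphi^\T u-n\kappa(\varphi)\}h_0(u)$, where $h_0$ is positive and continuously differentiable on $M$. Define $p$ by (\ref{pval}) with $h_0$ in place of $h$, assuming convergence. Then $p$ is a function of $w$ on every slice of dimension one or two if and only if the family is of one of the three types.
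\end{corollary}

The condition in Corollary \ref{cor2} says that, under $H$ and given the slice, $w$ is independent of the direction of $u-\tu$.

\subsection{Agreement with an $F$-test}

An $F$-test has the further property that its reference distribution does not involve the constrained estimate.

\begin{theorem}\label{thm2}
In the setting of Theorem \ref{thm1}, let $d\ne2$. The directional $p$-value is the same function of $w$ on all slices of dimension $d$ if and only if, after an affine change of $u$, the family is (\ref{mG}), (\ref{mE}) or (\ref{mL}). The test is then the exact $\chi^2$ test or the exact $F$-test (\ref{Ftest}).
\end{theorem}

Thus the form of the reference distribution is a conclusion of the theorem. The restriction $d\ne2$ cannot be removed, by (\ref{jensen}).

\subsection{Models without the symmetry}

For two exponential samples of sizes $n_1$ and $n_2$, with totals $t_1$ and $t_2$, the contours of $R$ are the curves on which $t_1^{n_1}t_2^{n_2}$ is constant. They are conics only if $n_1=n_2$. The test in \citet[\S2.2]{MRST18} therefore has property (a) only in the balanced case.

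The inverse Gaussian family shows that it is not enough for an exact $F$-test to exist. Its mean is determined by the ratio of the canonical parameters, and the likelihood ratio test for the mean is an $F_{1,n-1}$ test \citep{CF76}. The canonical statistic $(y,1/y)$ lies on a hyperbola, whose group is $y\mapsto cy$. The generating measure $y^{-3/2}dy$ is not invariant under this group, so (a) fails by Corollary \ref{cor1}.

No discrete family satisfies (b), since an atom of an invariant $\sigma$-finite measure must be a fixed point of $G$, and there is at most one such point. In a Poisson or logistic model with $k\ge3$, for every $d<k$ at which $p$ is defined, the $n^{-1/2}$ term in (\ref{expand}) is therefore nonzero for some hypothesis and direction.

\section{Discussion}

\citet{MRST18} observed that their integrands are all $t^{d-1}$ times a power of a measure of variability. Among the families with property (a), the role of that measure is played by the invariant $Q$, and the integrand is $t^{d-1}$ times a function of $Q$. Regression and the balanced comparison of two rates turn out to be the Euclidean and hyperbolic versions of one calculation.

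Our constraints are homogeneous because the question is otherwise degenerate. If (a) is required for all hypotheses $A\varphi=\psi$, the argument of \S S.2 gives $(d+1)R'''[v,v,v]=3R''[v,v]\,\partial_v\log J$ at every point and for every $v$. Taking a trace with respect to $R''$ gives $(d+1)\nabla\log J=(k+2)\nabla\log J$. Hence $R'''=0$, and only (\ref{mG}) remains.

Three matters are left open. We do not know whether (c) implies (b) when $k=2$. We have not listed all the families that join the hyperboloid family when $d=2$ in Theorem \ref{thm2}. Finally, our results concern all hypotheses with a given number of constraints. A larger model can have the property for a special class of hypotheses, as the multivariate normal does for those tested by $T^2$, and we have not classified such pairs of models and hypotheses.

\newpage
\begin{center}
{\large\bf SUPPORTING INFORMATION}
\end{center}
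\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\noindent The implication from (b) to (a) in Theorem \ref{thm1} is proved in \S S.1, and the rest of that theorem in \S\S S.2--S.5. The corollaries are proved in \S S.5 and Theorem \ref{thm2} in \S S.6.

\section*{S.1 Slices of a symmetric model}

Suppose that $\mu$ is invariant under $G$. Then so are $M$ and $R$, and so is $J$, because the maps have unit determinant. In the spherical and Euclidean cases $G$ is transitive on each contour of $Q$.

In the hyperbolic case we first locate $M$. For $u\in M$ and $\varphi$ in the parameter space, $\varphi^\T gu\le R(u)+\kappa(\varphi)$ for all $g\in G$. Given a unit vector $a\in\RR^{k-1}$, take $g$ to multiply $u_2\pm a^\T u_1$ by $e^{\pm t}$ and to fix the components of $u_1$ orthogonal to $a$. Choose $\varphi$ with $\varphi_2\pm a^\T\varphi_1\ne0$, and let $t\to\pm\infty$. This shows that each of $u_2\pm a^\T u_1$ has constant sign on the open set $M$. For $k\ge3$ the sign does not depend on $a$, by continuity. After a change of sign, and for $k=2$ possibly an exchange of coordinates, $M$ therefore lies in the cone $u_2>\|u_1\|$. Within this cone $G$ is again transitive on each contour of $Q$.

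In all cases, then, $R$, $h$ and membership of $M$ depend only on $Q$. Consider a slice with centre $\tu$. If $\nabla Q(\tu)\neq0$, the orbit of $\tu$ is a hypersurface with this normal, on which $R$ is constant. Moreover $\nabla R(\tu)\ne0$, since a critical point of $R$ is unique and hence fixed by $G$. The two gradients are therefore parallel. Whether or not $\nabla Q(\tu)$ vanishes, it is thus orthogonal to $N$, and
\[
Q(\tu+x)=Q(\tu)+Q_2(x),\qquad x\in N,
\]
where $Q_2$ is the quadratic part of $Q$. In the spherical case $Q_2$ is positive definite, and in the other two it is negative definite on $\nabla Q(\tu)^\perp$. This gives (\ref{pq}). Since $R$ increases strictly along each ray from $\tu$, $w$ is a strictly increasing function of $|Q_2(x)|$, and (a) follows.

\section*{S.2 The density along a ray}

Take a slice with centre $\tu$, and $v\in N$ with $R''[v,v]=1$. Define $r\ge0$ by $r^2/2=R(\tu+tv)-R(\tu)$. Then $t=r-R'''[v,v,v]r^2/6+O(r^3)$, so that
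\begin{equation}\label{ray}
t^{d-1}h(\tu+tv)\,dt=h(\tu)\,r^{d-1}\{1+\delta(v)r+o(r)\}\,dr,
\qquad \delta(v)=\partial_v\log h-\frac{d+1}6R'''[v,v,v].
\end{equation}
This holds for any positive, continuously differentiable $h$. Write $Z(v)$ for the total mass of the left side.

Under (a), the measures (\ref{ray}) for $v$ and $-v$, divided by $Z(v)$ and $Z(-v)$, agree on their common range of $r$. Letting $r\to0$ gives $Z(v)=Z(-v)$ and then $\delta(v)=\delta(-v)$. As $\delta$ is odd, it vanishes. Every vector orthogonal to $\nabla R(\tu)$ belongs to some $d$-dimensional subspace $N$ orthogonal to $\nabla R(\tu)$. Hence, at every point of $M$,
\begin{equation}\label{first}
(d+1)R'''[v,v,v]=6R''[v,v]\,\partial_v\log h\qquad\text{whenever }v^\T\nabla R=0 .
\end{equation}

For $h=e^{-nR}J^{1/2}$ and such $v$ we have $\partial_v\log h=\frac12\partial_v\log J$, so $\delta$ does not involve $n$. The measure (\ref{ray}) is then proportional to $e^{-nr^2/2}r^{d-1}\{1+\delta(v)r+O(r^2)\}dr$, where the factor in braces is free of $n$. Its mass outside a fixed neighbourhood of $r=0$ is exponentially small, because it is finite for one $n$. Substituting $z=n^{1/2}r$, whose observed value is $w^{1/2}$, and expanding the ratio of integrals gives (\ref{expand}). The covariance in (\ref{expand}) has a positive limit, since $w\to R''[x,x]>0$. Thus (c) is equivalent to (\ref{first}), and (a) implies (c).

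It remains to deduce (b) from (\ref{first}) when $k\ge3$, and from (a) when $k=2$.

\section*{S.3 The contours of the maximized likelihood}

We work in a small open subset of $M$ in which $\nabla R\ne0$ and the contours $S_s=\{R=s\}$ are connected, and shrink this set when needed. Each $S_s$ has a definite second fundamental form. Put $X=(u^\T,1)^\T\in\RR^{k+1}$, and let $e$ be the last coordinate vector. A vector in $\RR^k$ is regarded as a vector in $\RR^{k+1}$ with last coordinate zero.

\subsection*{S.3.1 The contours are quadrics}

For $k\ge3$ we use the classical theorem of Maschke, Pick and Berwald \citep[Ch.~II, Thm.~4.5]{NS94}: \emph{a connected smooth hypersurface in $\RR^k$, $k\ge3$, with nondegenerate second fundamental form and vanishing Fubini--Pick cubic form, lies in a quadric.} If the hypersurface is written over a tangent plane as a graph $z=z_2(x)+z_3(x)+O(\|x\|^4)$, with $z_i$ homogeneous of degree $i$, the cubic form at that point is a nonzero multiple of the trace-free part of $z_3$ relative to $z_2$. It therefore vanishes exactly when $z_2$ divides $z_3$.

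At $u\in S_s$ choose $\xi$ with $\xi^\T\nabla R=1$. Solving $R(u+x-z\xi)=s$ for tangent vectors $x$ gives
\[
z_2=\tfrac12R''[x,x],\qquad z_3=\tfrac16R'''[x,x,x]-\tfrac12R''[x,x]\,R''[x,\xi].
\]
By (\ref{first}), $z_2$ divides $z_3$. Hence $S_s$ lies in a quadric.

For $k=2$ we have $d=1$, and we argue directly from (a). Let $u,u'$ be distinct points of $S_s$, and let $\tu$ minimize $R$ on the chord joining them. The chord lies in a slice with centre $\tu$, with $u$ and $u'$ on opposite rays. On the ray in direction $v$, the density of the variable $R$ is $h/\{Z(v)\,v^\T\nabla R\}$. The densities on the two rays agree at $s$, and $Z(v)=Z(-v)$. Therefore
\[
\frac{(u-u')^\T\nabla R(u)}{h(u)}=\frac{(u'-u)^\T\nabla R(u')}{h(u')} .
\]
The left side is affine in $u'$, so this reads $Y(u)^\T X(u')=Y(u')^\T X(u)$ for a nowhere zero function $Y$ with values in $\RR^3$. Letting $u'$ run through three noncollinear points shows that $Y(u)=BX(u)$ for a fixed matrix $B\ne0$. The same identity shows that $B$ is symmetric. Finally $X^\T BX=Y(u)^\T X(u)=0$ on $S_s$, so $S_s$ lies in a conic.

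\subsection*{S.3.2 Differentiating the family of quadrics}

Write the quadric containing $S_s$ as $X^\T B(s)X=0$. The matrix $B(s)$ is invertible, since a singular quadric has a degenerate second fundamental form at its smooth points. The form $X^\T BX$ thus has rank $k+1\ge3$ and is irreducible. As $S_s$ is an open piece of the smooth real locus, \emph{every polynomial that vanishes on $S_s$ is divisible by $X^\T BX$.} In particular $B(s)$ is unique up to scale. It is determined by linear conditions at finitely many points of $S_s$, which can be moved analytically with $s$. By Cramer's rule we may take $B(s)$ to be analytic. Dots will denote derivatives in $s$.

Put $\varphi=\nabla R(u)$ and $\rho=-\frac12X^\T\dot BX$. Differentiating $X^\T B\{R(u)\}X=0$ in $u$, and using $X^\T BX=0$ for the last coordinate, gives
\begin{equation}\label{grad}
BX=\rho\begin{pmatrix}\varphi\\-\varphi^\T u\end{pmatrix}.
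\end{equation}
So $\rho\ne0$. If $v$ is tangent to $S_s$ at $u$, then $R(u+tv)-s=O(t^2)$, and expanding the same equation about $s$ gives
\[
\tfrac12t^2\,v^\T Bv=\{R(u+tv)-s\}(\rho+t\,\partial_v\rho)+O(t^4).
\]
The coefficient of $t^3$ shows that $R'''[v,v,v]=-3R''[v,v]\,\partial_v\log|\rho|$. By (\ref{first}),
\begin{equation}\label{const}
h^2|\rho|^{d+1}\ \text{ is constant on each }S_s .
\end{equation}

\subsection*{S.3.3 Calculating the information determinant}

Define
\[
W=B^{-1}\dot BX,\qquad \epsilon=e^\T B^{-1}e,\qquad L=e^\T W,\qquad P=\tfrac12X^\T\ddot BX-W^\T BW .
\]
For fixed $s$, $L$ is a linear form in $X$, while $\rho$ and $P$ are quadratic forms. If $B_0$ is the upper left $k\times k$ block of $B$, then $\epsilon=\det B_0/\det B$, and $B_0$ has rank at least $k-1$.

Differentiating (\ref{grad}) gives, for $\xi\in\RR^k$,
\begin{equation}\label{hess}
\rho R''[\xi,\xi]=\xi^\T B\xi+2(\varphi^\T\xi)\,\xi^\T BW+\tfrac12(\varphi^\T\xi)^2X^\T\ddot BX .
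\end{equation}
Let $D=\varphi^\T(R'')^{-1}\varphi=\varphi^\T\kappa''(\varphi)\varphi$. Then $1/D$ is the minimum of $R''[\xi,\xi]$ subject to $\varphi^\T\xi=1$. In terms of $\eta=\xi+W\in\RR^{k+1}$, the right side of (\ref{hess}) becomes $\eta^\T B\eta+P$, and the constraints become $X^\T B\eta=-\rho$ and $e^\T\eta=L$. At the stationary point $\eta$ is a combination of $X$ and $B^{-1}e$, and the constraints give $\eta=(L+\epsilon\rho)X-\rho B^{-1}e$. Therefore
\begin{equation}\label{D}
\rho/D=P-2\rho L-\epsilon\rho^2 .
\end{equation}
Next,
\[
JD=-\det\begin{pmatrix}R''&\varphi\\ \varphi^\T&0\end{pmatrix}
=-\rho^{-k-1}\det\begin{pmatrix}B_0&\rho\varphi\\ \rho\varphi^\T&0\end{pmatrix}
=-\rho^{-k-1}\det B .
\]
The second equality holds because row and column operations remove the terms of (\ref{hess}) that contain $\varphi$. The third holds because its matrix represents $B$ in the basis obtained by replacing $e$ with $X$.

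For $h=e^{-nR}J^{1/2}$, (\ref{const}) says that $J|\rho|^{d+1}$ is constant on $S_s$. Combining this with the last two displays gives the basic identity
\begin{equation}\label{key}
P-2\rho L-\epsilon\rho^2=c\,\rho^{\,j}\quad\text{on }S_s,\qquad j=k+1-d\ge2,\quad c=c(s)\ne0 .
\end{equation}
It holds, with a suitable $c$, for every choice of the scale of $B(s)$.

\section*{S.4 Solving the basic identity}

\subsection*{S.4.1 The quadrics do not change shape}

We show that $\dot B_0$ is a multiple of $B_0$ for every $s$. Suppose not. Then this fails throughout an interval, to which we restrict $s$.

First, $B_0$ has rank at least two. Otherwise $k=2$, $j=2$, $\epsilon=0$, and $S_s$ lies on a parabola, which is $(x,x^2)$ in suitable affine coordinates. On it $P$ and $L$ have degrees at most four and two in $x$, so (\ref{key}) forces $\rho$ to have degree at most two. Then $\rho$ agrees on $S_s$ with an affine function of $u$. Their difference is a multiple of $X^\T BX$, which makes $\dot B_0$ a multiple of $B_0$, contrary to assumption.

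Now let $X$ range over $\mathbb C^{k+1}$, and write $x_0=e^\T X$. By the divisibility property of \S S.3.2, the homogeneous form of (\ref{key}),
\[
x_0^{2j-4}\,(x_0^2P-2x_0\rho L-\epsilon\rho^2)=c\,\rho^{\,j},
\]
holds on the complex cone $X^\T BX=0$. Let $\mathcal Z=\{x\in\mathbb C^k:x^\T B_0x=0\}$ be the part of this cone with $x_0=0$. The form $x^\T B_0x$ has no repeated factor, so any quadratic form vanishing on $\mathcal Z$ is a multiple of it. Hence $\rho=-\frac12x^\T\dot B_0x$ is nonzero somewhere on $\mathcal Z$. Evaluation at such a point gives
\[
j=2,\qquad c=-\epsilon .
\]
In particular $\epsilon\ne0$, so $B_0$ is invertible. Cancelling a factor $x_0$, as irreducibility permits, leaves
\begin{equation}\label{red}
x_0P=2\rho L\qquad\text{on }X^\T BX=0 .
\end{equation}

We claim that $L=0$ on $\mathcal Z$. By (\ref{red}), $\rho L=0$ there. For $k\ge3$ the cone $\mathcal Z$ is irreducible, and the claim follows. For $k=2$ it is a pair of lines. Let $x(s)$, analytic in $s$, span one of them. After shrinking the interval, $\rho\{x(s)\}$ is either never zero, in which case $L(x)=0$, or identically zero. In the latter case, differentiating $x^\T B_0x=0$ gives $\dot x^\T B_0x=0$. So $\dot x$ is parallel to $x$, and we may take $x$ to be constant. Then $x^\T\ddot Bx=0$. At $X=x$ we also have $x^\T BW=-2\rho=0$, so $W$ lies in the plane $B$-orthogonal to $x$, which is spanned by $x$ and $B^{-1}e$. Since $e^\T W=L$,
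\[
W=\alpha x+(L/\epsilon)B^{-1}e\ \text{ for some }\alpha,\qquad \epsilon P=-\epsilon\,W^\T BW=-L^2 .
\]
On the other hand $B^{-1}e$ is tangent to the cone at $x$. In this direction $x_0$ has derivative $\epsilon$ and $\rho$ has derivative $-L$, so differentiating (\ref{red}) gives $\epsilon P=-2L^2$. Hence $L(x)=0$, and the claim is proved.

As $\mathcal Z$ spans $\mathbb C^k$, $L$ is a multiple of $x_0$; that is, $\dot BB^{-1}e=\beta(s)e$. The derivative of $B^{-1}e$ is then $-\beta B^{-1}e$, so $B^{-1}e=\epsilon\,(b^\T,1)^\T$ with $b$ free of $s$. The point $b$ is the common centre of the quadrics, and we translate $u$ so that $b=0$. By (\ref{grad}),
\[
1=(B^{-1}e)^\T BX=-\epsilon\rho\,\varphi^\T u
\]
on $S_s$, while (\ref{D}) and (\ref{key}) give $1/D=-\epsilon\rho$. Thus $D=\varphi^\T u$, or
\begin{equation}\label{euler}
\varphi^\T\kappa''(\varphi)\varphi=\varphi^\T\nabla\kappa(\varphi)
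\end{equation}
on an open set of $\varphi$. The algebra yields no contradiction: the confocal ellipsoids given by $B(s)=\mathrm{diag}\{(\Sigma+sI)^{-1},-1\}$ have $P=L=0$ and satisfy (\ref{key}) with $j=2$.

We therefore use the measure $\mu$. Solving (\ref{euler}) along a ray gives $\kappa(t\varphi)=a_0(\varphi)+a_2(\varphi)t^2/2$ for $t$ near $1$, with $a_2>0$. By the uniqueness theorem for Laplace transforms, the image of $\mu$ under $u\mapsto\varphi^\T u$ is $\exp\{a_0(\varphi)\}$ times the $N\{0,a_2(\varphi)\}$ distribution. So $\exp\{a_0(\varphi)\}$ is the total mass of $\mu$, and does not depend on $\varphi$. Also $a_2(\varphi)$ is proportional to $\int(\varphi^\T u)^2d\mu$, and is a quadratic form. Hence $\kappa$ and $R$ are quadratic polynomials on open sets. The contours of $R$ then have proportional matrices $B_0(s)$, which is the required contradiction.

\subsection*{S.4.2 Only the constant term varies}

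We may now scale $B(s)$ so that $B_0$ is constant. Then $\dot B=-(ea^\T+ae^\T)$ for some $a=a(s)\in\RR^{k+1}$. For $X=(u^\T,1)^\T$ we have $\rho=a^\T X$ and $\dot BX=-(\rho e+a)$, and so
\[
L=-\epsilon\rho-e^\T B^{-1}a,\qquad
P=-\dot a^\T X-\epsilon\rho^2-2\rho\,e^\T B^{-1}a-a^\T B^{-1}a .
\]
Identity (\ref{key}) reduces to
\begin{equation}\label{aff}
c\,(a^\T X)^j+\dot a^\T X+a^\T B^{-1}a=0\qquad\text{on }S_s .
\end{equation}
We show that $a$ is a multiple of $e$.

Suppose that $B_0$ has rank at least two. If $a^\T X$ depended on $u$, the leading term of the polynomial in (\ref{aff}) would be a power of a nonzero linear form. It would also be divisible by $u^\T B_0u$, which is impossible.

If $B_0$ has rank one, then $k=j=2$ and we may take $B_0=\mathrm{diag}(1,0)$. On each $S_s$ the coordinate $u_2$ is a polynomial of degree exactly two in $u_1$. The coefficient of $u_1^4$ in (\ref{aff}) shows that the second component of $a$ is zero for all $s$. The same is then true of $\dot a$, and the coefficient of $u_1^2$ shows that the first component of $a$ is zero.

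Thus $\dot B=-2\rho\,ee^\T$, with $\rho\ne0$ depending only on $s$. The $S_s$ are therefore contours of one quadratic polynomial $Q$, and $R=f(Q)$ on an open set. A quadric with a definite second fundamental form is an ellipsoid, an elliptic paraboloid or a hyperboloid of two sheets. After affine changes of $u$ and of the values of $Q$, the polynomial $Q$ is one of the three in \S\ref{sec:types}.

\section*{S.5 Invariance of the generating measure}

Let $gu=Tu+b$ be an element of $G$ close to the identity. On an open set we have $R(gu)=R(u)$, and hence $\nabla R(u)=T^\T\varphi$, where now $\varphi=\nabla R(gu)$. Therefore
\[
\kappa(\varphi)=\varphi^\T(Tu+b)-R(u)=\varphi^\T b+\kappa(T^\T\varphi)
\]
on an open set of $\varphi$. The right side is the cumulant function of the image of $\mu$ under $g$, so this image equals $\mu$. A neighbourhood of the identity generates the connected group $G$. This proves (b), and completes the proof of Theorem \ref{thm1}.

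For Corollary \ref{cor1}, note that under (b) the support of $\mu$ is a closed union of orbits. If it contains a sphere, a paraboloid or a hyperboloid sheet, that orbit is open and closed in the support, and so equals it. The invariant measure on such an orbit is unique up to a factor. The only other possibility, by minimality and \S S.1, is that the support is the boundary of the cone $u_2\ge\|u_1\|$, and this is not smooth. The converse is part of Theorem \ref{thm1}.

For Corollary \ref{cor2}, the derivation of (\ref{first}) and (\ref{const}) used only that $h$ is positive and continuously differentiable. Applying (\ref{const}) to $h_0$ with $d=1$ and with $d=2$ shows that $\rho$ is constant on each $S_s$. By the divisibility property, $\dot B+2\rho\,ee^\T$ is then a multiple of $B$, and rescaling $B(s)$ makes it zero. The last paragraph of \S S.4.2 and the argument above give (b). Conversely, affine maps commute with averaging, so under (b) the function $h_0$ is invariant, and \S S.1 applies with $h_0$ in place of $h$.

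\section*{S.6 Reference distributions free of the constrained estimate}

\subsection*{S.6.1 Two differential equations}

The three models have the property in Theorem \ref{thm2}, by \S\ref{sec:three}. Suppose conversely that $p$ is the same function of $w$ on all slices. By Theorem \ref{thm1}, $R=f(Q)$. Work on an interval where $f'\ne0$, with $Q\neq0$ in the spherical case, and let $q(s)$ be the inverse of $f$. Regard $h$ and $J$ as functions of $s$. By (\ref{pq}), on a slice with $R(\tu)=s_0$ the density of $s$ is proportional to
\[
|q(s)-q(s_0)|^{d/2-1}\,h(s)\,|\dot q(s)|,\qquad s>s_0 .
\]
Up to a factor depending on $s_0$, this must be a function of $s-s_0=w/(2n)$. Put $E(s,s_0)=|\{q(s)-q(s_0)\}/(s-s_0)|$, which is positive and analytic, also at $s=s_0$. Then
\begin{equation}\label{shift}
(d/2-1)\,\partial_s\log E+\partial_s\log(h|\dot q|)\quad\text{depends only on }s-s_0 .
\end{equation}
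Let $y=|\dot q|^{-1/2}$. A Taylor expansion gives, at $s=s_0$,
\[
\partial_s\log E=-\dot y/y,\qquad \partial_s\partial_{s_0}\log E=-\ddot y/(3y).
\]
Evaluate (\ref{shift}) at $s=s_0$, and do the same after differentiating it in $s_0$. Since $h=e^{-ns}J^{1/2}$ and $d\ne2$, we obtain
\begin{equation}\label{odes}
J\propto e^{\alpha s}y^{d+2},\qquad \ddot y=\lambda y,
\end{equation}
for real constants $\alpha$ and $\lambda$.

\subsection*{S.6.2 Solving the equations}

Write $\dot q=\sigma y^{-2}$, with $\sigma=\pm1$. The function $z=qy$ also satisfies $\ddot z=\lambda z$, so $y$ and $z$ extend to entire functions of $s$. We have $f'=\sigma y^2$ and $f''=2y^3\dot y$. Evaluating the Hessian of $f(Q)$ at $u_1=0$ gives $J\propto(f')^{k-1}f''$ in the Euclidean case, and $J\propto(f')^{k-1}(f'+2qf'')$ in the other two. The first part of (\ref{odes}) becomes, respectively,
\[
y^{2k-1-d}\,\dot y\propto e^{\alpha s}\qquad\text{or}\qquad y^{2k-2-d}(\sigma+4z\dot y)\propto e^{\alpha s}.
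\]
These identities hold for all complex $s$, and the exponents of $y$ are positive because $d\le k-1$. So $y$ has no complex zero. A real solution of $\ddot y=\lambda y$ without complex zeros is a multiple of $e^{\beta s}$, with $\beta$ real.

If $\beta=0$, then $f$ is linear. The Hessian $R''$ is then positive definite only in the spherical case, and we obtain (\ref{mG}).

If $\beta\ne0$, then $f=-\gamma\log|q-q_*|$ up to an additive constant, for some $q_*$ and some $\gamma\ne0$. In the Euclidean case a translation of $u_2$ makes $q_*=0$. Convexity then requires $f'<0<f''$, so that $\gamma>0$ and $q>0$. In the other two cases $e^s$, $y$ and $f'$ are all proportional to powers of $|q-q_*|$. By (\ref{odes}), so is
\[
f'+2qf''=\gamma\,\frac{q+q_*}{(q-q_*)^2},
\]
and this forces $q_*=0$. The spherical case is now impossible, because the Hessian of $\log\|u\|^2$ is indefinite. In the hyperbolic case convexity requires $\gamma>0$.

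In the two remaining cases $e^{-R/\gamma}\propto Q$ on an open set, and hence on all of $M$ by analyticity. Since $\|\nabla R\|\to\infty$ at the boundary of $M$, this set is the whole of $\{u_2>\|u_1\|^2\}$ or of $\{u_2>\|u_1\|\}$. Taking Legendre transforms gives (\ref{mE}) and (\ref{mL}), and completes the proof of Theorem \ref{thm2}.

\begin{thebibliography}{99}\small

\bibitem[Bar-Lev et al.(2002)]{BBL02} Bar-Lev, S. K., Bshouty, D. and Letac, G. (2002). Normal, gamma and inverse-Gaussian are the only NEFs where the bilateral UMPU and GLR tests coincide. \emph{Ann. Statist.} 30, 1524--1534.

\bibitem[Bar-Lev and Hoessly(2026)]{BH26} Bar-Lev, S. K. and Hoessly, L. (2026). Exact two-sided $p$-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

\bibitem[Barndorff-Nielsen(1978)]{BN78} Barndorff-Nielsen, O. E. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

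\bibitem[Barndorff-Nielsen et al.(1982)]{BBJJ82} Barndorff-Nielsen, O. E., Bl{\ae}sild, P., Jensen, J. L. and J{\o}rgensen, B. (1982). Exponential transformation models. \emph{Proc. R. Soc. Lond.} A 379, 41--65.

\bibitem[Bl{\ae}sild and Jensen(1985)]{BJ85} Bl{\ae}sild, P. and Jensen, J. L. (1985). Saddlepoint formulas for reproductive exponential models. \emph{Scand. J. Statist.} 12, 193--202.

\bibitem[Casalis(1991)]{Ca91} Casalis, M. (1991). Familles exponentielles naturelles sur $\RR^d$ invariantes par un groupe. \emph{Int. Statist. Rev.} 59, 241--262.

\bibitem[Chhikara and Folks(1976)]{CF76} Chhikara, R. S. and Folks, J. L. (1976). Optimum test procedures for the mean of first passage time distribution in Brownian motion with positive drift. \emph{Technometrics} 18, 189--193.

\bibitem[Daniels(1980)]{Da80} Daniels, H. E. (1980). Exact saddlepoint approximations. \emph{Biometrika} 67, 59--63.

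\bibitem[Davison et al.(2014)]{DFRS14} Davison, A. C., Fraser, D. A. S., Reid, N. and Sartori, N. (2014). Accurate directional inference for vector parameters in linear exponential families. \emph{J. Amer. Statist. Assoc.} 109, 302--314.

\bibitem[Di Caterina et al.(2025)]{DRS25} Di Caterina, C., Reid, N. and Sartori, N. (2025). Directional tests in Gaussian graphical models. \emph{Statist. Sinica} 35. arXiv:2103.15394.

\bibitem[Fraser and Massam(1985)]{FM85} Fraser, D. A. S. and Massam, H. (1985). Conical tests: observed levels of significance and confidence regions. \emph{Statist. Hefte} 26, 1--17.

\bibitem[Fraser et al.(2016)]{FRS16} Fraser, D. A. S., Reid, N. and Sartori, N. (2016). Accurate directional inference for vector parameters. \emph{Biometrika} 103, 625--639.

\bibitem[Huang et al.(2022)]{HDS22} Huang, C., Di Caterina, C. and Sartori, N. (2022). Directional testing for high-dimensional multivariate normal distributions. \emph{Electron. J. Statist.} 16. arXiv:2107.09418.

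\bibitem[Huang et al.(2024)]{HDS24} Huang, C., Di Caterina, C. and Sartori, N. (2024). Directional testing for one-way MANOVA in divergent dimensions. arXiv:2403.07679.

\bibitem[Jensen(1981)]{Je81} Jensen, J. L. (1981). On the hyperboloid distribution. \emph{Scand. J. Statist.} 8, 193--206.

\bibitem[Jensen(1988)]{Je88} Jensen, S. T. (1988). Covariance hypotheses which are linear in both the covariance and the inverse covariance. \emph{Ann. Statist.} 16, 302--322.

\bibitem[McCormack et al.(2018)]{MRST18} McCormack, A., Reid, N., Sartori, N. and Theivendran, S.-A. (2018). A new look at $F$-tests. arXiv:1808.03946.

\bibitem[Nomizu and Sasaki(1994)]{NS94} Nomizu, K. and Sasaki, T. (1994). \emph{Affine Differential Geometry}. Cambridge University Press.

\bibitem[Skovgaard(1988)]{Sk88} Skovgaard, I. M. (1988). Saddlepoint expansions for directional test probabilities. \emph{J. R. Statist. Soc.} B 50, 269--280.

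\bibitem[Watson and Williams(1956)]{WW56} Watson, G. S. and Williams, E. J. (1956). On the construction of significance tests on the circle and the sphere. \emph{Biometrika} 43, 344--352.

\end{thebibliography}
\end{document}
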